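\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}

\title{Steady-State Selection in Heterogeneous Mean-Field Models\\ with Multiple Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the steady state of a heterogeneous $M$-agent system whose mean-field model has several equilibria. Agents have i.i.d.\ parameters and jump one at a time at smooth, uniformly positive rates. The annealed model is assumed to be gradient-like, with finitely many hyperbolic equilibria. Reversibility is not assumed. We express the logarithm of the stationary weight of each equilibrium through sums of functions of the agents' parameters, with an error that is $o(\sqrt M)$ in probability. If one equilibrium has the least Freidlin--Wentzell cost, it approximates the steady state with mean-square error $O(1/M)$. Suppose instead that several tie, and that the rates have a density in a finite-dimensional linear family containing certain quadratic rates. Then, with probability tending to one, a single quenched equilibrium still approximates the steady state with error $O(1/M)$, but this equilibrium is random. Each tied equilibrium is selected with positive limiting probability, and almost surely the steady state has no limit as agents are added. Both cases occur in a heterogeneous SIS model with group infection.
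\end{abstract}

\section*{\normalsize The Role of Generative AI (GenAI)}
This manuscript was written by an AI system. Its proofs have not been independently refereed.

\section{Introduction}

The equilibrium of a mean-field model is the standard estimate of the steady state of a large interacting system. For homogeneous agents and exponentially stable dynamics, the mean-square error of this estimate is $O(1/M)$ \cite{Yin16}. Ying \cite{Yin26a} proved the same bound for agents with randomly sampled parameters, under global stability, robustness and regularity conditions, and later computed the $1/M$ correction \cite{Yin26b}. Finite-time bounds for heterogeneous systems are due to Allmeier and Gast \cite{AG22}.

These steady-state results need one globally attracting equilibrium. Many models, such as epidemics with group infection, have several stable equilibria. The differential equation then does not say which one describes the steady state, or whether the answer depends on the sampled parameters. This paper answers both questions. It goes beyond earlier work on multiple equilibria in two respects.

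\begin{itemize}
\item \textbf{Order $M$ versus order $\sqrt M$.}
For homogeneous agents, Freidlin--Wentzell theory \cite{FW12} gives the logarithm of the stationary weight of an equilibrium up to $o(M)$; see Borkar and Sundaresan \cite{BS12}. Finite-time large deviations with random parameters \cite{DH96} have the same precision. Sampling the parameters moves these logarithms by order $\sqrt M$, so its effect is invisible at that precision. We need an error of $o(\sqrt M)$, in steady state, for a system whose mean-field dimension grows with $M$.

\item \textbf{Gibbs measures versus non-reversible chains.}
In equilibrium statistical mechanics, random fields can destroy phase coexistence \cite{IM75,AW90} and make the phase depend chaotically on the system size \cite{NS97}. For mean-field Gibbs measures, the law of the selected phase was found in \cite{APZ92,Kul97}. The closest work is that of Iacobelli and K\"ulske \cite{IK10}, who treat general Gibbs models with finitely many types. They assume that distinct phases respond differently to the disorder. Metastability of a reversible model with continuous disorder is analyzed in \cite{BBI09}. All these results start from a formula for the stationary distribution. Heterogeneous epidemic models are typically not reversible, and no such formula is available.
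\end{itemize}

\subsection{Main Result}
Let the agent parameters $\theta_1,\dots,\theta_M$ be i.i.d.\ with law $\nu$, and let $\nu_M$ be their empirical distribution. Assume that the rates are smooth and uniformly positive, and that the annealed model is gradient-like with hyperbolic equilibria $x^1,\dots,x^N$ (conditions B1--B3 below). Let $\pi_M(a)$ be the stationary probability that the occupancy measure stays near $x^a$ for a time $(\log M)^2$. We construct compact sets $\Phi_a$ of functions of one parameter such that
\[
\log\pi_M(a)=-\Big(S_M^a-\min_bS_M^b\Big)+o_P(\sqrt M),
\qquad
S_M^a=\min_{\phi\in\Phi_a}\sum_{m=1}^M\phi(\theta_m).
\]
Thus $S_M^a$ plays the role of the free energy of a Gibbs model. All functions in $\Phi_a$ have the same mean $U_a$.

If $U_a$ has a unique minimizer, that equilibrium approximates the steady state with mean-square error $O(1/M)$. Ties are the delicate case. In a homogeneous system with a symmetry exchanging two minimizers, the steady state is a mixture, and no single equilibrium approximates it. We show that heterogeneity of arbitrarily small strength rules this out, provided that the rates have a density in a rich enough finite-dimensional family (condition B4). With probability tending to one,
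\[
\E\Big[\big|X_{\nu_M}(\infty)-x^{a_M}_{\nu_M}\big|^2\,\Big|\,\nu_M\Big]=O\Big(\frac1M\Big)
\]
for one quenched equilibrium $x^{a_M}_{\nu_M}$. The label $a_M$ is random, and every minimizer of $U_a$ has positive limiting probability. At a tie, therefore, the quenched mean-field approximation remains accurate, while no annealed equilibrium does. To our knowledge, no such result was previously available for non-reversible mean-field systems.

The proofs borrow the tree formula from \cite{FW12} and correlation rounding from \cite{RT12,JKR19}. The form of the limit law parallels that of \cite{IK10} and the asymptotics of stochastic programs in \cite{Sha91}.

\section{Models}

\subsection{Heterogeneous $M$-agent CTMC}
The parameters $\theta_1,\theta_2,\dots$ are i.i.d.\ with an atomless law $\nu$ on a standard Borel space $\Theta$. Atoms can be removed by adding a dummy coordinate. Let $\nu_M=\frac1M\sum_{m\le M}\delta_{\theta_m}$. We write $\mu f=\int f\,d\mu$, and $|\cdot|$ is the Euclidean norm.

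Agent $m$ has state $W_m(t)\in\{e_1,\dots,e_n\}$, a row vector. The occupancy measure
\[
X(t)=X_{\nu_M}(t)=\frac1M\sum_{m=1}^MW_m(t)
\]
lies in the simplex $\Delta$. Agent $m$ jumps from state $i$ to state $k\ne i$ at rate $q_{ik}(X(t);\theta_m)$. Let $Q_\theta(x)$ be the generator with rates $q_{ik}(x;\theta)$, and let $\bar w_\theta(x)$ be its stationary distribution. We write $X_{\nu_M}(\infty)$ for the stationary occupancy measure given the parameters.

\subsection{Heterogeneous Mean-Field Models}
The mean-field model with type distribution $\mu$ is
\[
\dot w_\theta(t)=w_\theta(t)Q_\theta(x(t)),\qquad x(t)=\mu w(t).
\]
As in \cite{Yin26a}, it is called \emph{quenched} when $\mu=\nu_M$ and \emph{annealed} when $\mu=\nu$. Its equilibria are the solutions of $x=\mu\bar w(x)$. The linear response at an annealed equilibrium $x^a$ is the kernel
\[
K^a(t)y=\int\bar w_\theta(x^a)\,DQ_\theta(x^a)[y]\,e^{tQ_\theta(x^a)}\,\nu(d\theta),\qquad t\ge0,
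\]
which acts on vectors $y$ with zero sum. Put $\hat K^a(\omega)=\int_0^\infty e^{-\mathrm i\omega t}K^a(t)\,dt$.

\subsection{Instantons and Trees}
Let $x:\R\to\Delta$ be continuous and $p:\R\to\R^n$ integrable. Let $\E^x_\theta$ refer to a single agent $W(t)$, $t\in\R$, with generator $Q_\theta(x(t))$. Its law is unique when the rates are uniformly positive. Define
\begin{equation}\label{eq:phi}
\phi_{x,p}(\theta)=-\log\E^x_\theta\exp\int_\R p(t)\cdot\big(W(t)-x(t)\big)\,dt .
\end{equation}
Tilting the law of the agent by this exponential gives a Markov chain with rates $q_{ik}e^{u_{ik}}$. Here $u_{ik}=v_k-v_i$, and $v_i(t)=\log\E^x_\theta[\exp\int_t^\infty p\cdot W\mid W(t)=e_i]$ solves
\begin{equation}\label{eq:hjb}
\dot v_i+p_i+\sum_{k\ne i}q_{ik}(x;\theta)(e^{u_{ik}}-1)=0 .
\end{equation}
Let $w^{x,p}_\theta(t)$ be the distribution of the tilted chain at time $t$, and let
\[
r^{x,p}_\theta(t)=\sum_{i\ne k}w^{x,p}_{\theta,i}(t)\,\big(e^{u_{ik}(t)}-1\big)\,\nabla q_{ik}(x(t);\theta).
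\]
An \emph{instanton} from $a$ to $b$ is a pair $(x,p)$ with
\[
x=\nu w^{x,p},\qquad p=\nu r^{x,p},\qquad x(-\infty)=x^a,\qquad x(+\infty)=x^b .
\]
Instantons with $p=0$ are trajectories of the annealed model.

A \emph{tree rooted at $a$} gives each label $b\neq a$ one outgoing edge, in such a way that the edges lead from every label to $a$. Place an instanton on each edge, and let $\phi$ be the sum of the functions \eqref{eq:phi} over the edges. Let $U_a$ be the infimum of $\nu\phi$ over all such trees of instantons. Let $\Phi_a$ be the set of sums $\phi$ that attain it. Finally, put
\[
S^a_M=\min_{\phi\in\Phi_a}\sum_{m=1}^M\phi(\theta_m),\qquad \cA=\{a:U_a=\min_bU_b\}.
\]

\section{Main Results}

\begin{assum} The following conditions are in force throughout this section.
\begin{itemize}
\item \textbf{B1 - Smooth positive rates.} The rates are measurable in $\theta$ and $C^2$ in $x\in\Delta$. For some $\kappa>0$, they all lie in $[\kappa,1/\kappa]$, and their first two derivatives are bounded by $1/\kappa$.
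\item \textbf{B2 - Gradient-like dynamics.} The annealed model has finitely many equilibria $x^1,\dots,x^N$. They can be numbered so that every nonconstant solution defined on all of $\R$ has $x(-\infty)=x^a$ and $x(+\infty)=x^b$ for some $a>b$.
\item \textbf{B3 - Hyperbolicity.} The matrix $I-\hat K^a(\omega)$ is invertible for every $a$ and every $\omega\in\R$.
\end{itemize}
\end{assum}

Conditions B2 and B3 concern the annealed model only, and they allow unstable equilibria. With probability $1-O(e^{-cM})$, each $x^a$ has a unique nearby quenched equilibrium $x^a_{\nu_M}$ (Section~\ref{sec:agent}). Fix a sufficiently small $\rho>0$ and let $T_M=(\log M)^2$. For the stationary chain, the \emph{weight} of equilibrium $a$ is
\[
\pi_M(a)=\PP\big(|X(t)-x^a|\le\rho\text{ for all }t\in[0,T_M]\ \big|\ \nu_M\big).
\]

\begin{theorem}[Steady-State Weights]\label{thm:weights}
Assume B1--B3. Each $\Phi_a$ is nonempty and compact in the uniform norm, and
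\begin{equation}\label{eq:main}
\frac1{\sqrt M}\Big(\log\pi_M(a)+S_M^a-\min_bS_M^b\Big)\longrightarrow0\quad\text{in probability}.
\end{equation}
Moreover, there are $c,C>0$ such that, with probability at least $1-Ce^{-cM}$,
\[
\sum_a\pi_M(a)\ge1-e^{-cM}
\qquad\text{and}\qquad
\E\Big[\min_a\big|X_{\nu_M}(\infty)-x^a_{\nu_M}\big|^2\,\Big|\,\nu_M\Big]\le\frac CM .
\]
\end{theorem}

Let $\mathbb G$ be the centered Gaussian process with covariance $\nu(fg)-\nu f\,\nu g$. We will see that it has a version that is continuous on $\bigcup_a\Phi_a$. Put $G_a=\min_{\phi\in\Phi_a}\mathbb G\phi$.

\begin{theorem}[Steady-State Selection]\label{thm:select}
Assume B1--B3. If $\cA=\{a\}$, then $\E\,|X_{\nu_M}(\infty)-x^a|^2=O(1/M)$.

Now let $\cA$ be arbitrary, and assume in addition:
\begin{itemize}
\item \textbf{B4 - Non-degenerate heterogeneity.} We have $\Theta\subset\R^d$, the law $\nu$ has a Lebesgue density, and $q(x;\theta)=\sum_{l\le d}\theta^{(l)}g_l(x)$ for fixed continuous arrays $g_l$. The span of the $g_l$ contains every array in which $q_{1n},\dots,q_{n-1,n}$ are polynomials of degree at most two and the other entries are constant.
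\end{itemize}
Let $a_M$ minimize $S^a_M$ over $a\in\cA$. Then:
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, $\E\big[|X_{\nu_M}(\infty)-x^{a_M}_{\nu_M}|^2\mid\nu_M\big]\le C/M$.
\item For every $a\in\cA$, $\ \lim_M\PP(a_M=a)=\PP\big(G_a<G_b\text{ for all }b\in\cA\setminus\{a\}\big)>0$.
\item For almost every sequence $(\theta_m)$ and every $a\in\cA$, $\ \liminf_M\E\big[|X_{\nu_M}(\infty)-x^a|^2\mid\nu_M\big]=0$. In particular, if $|\cA|\ge2$, the stationary law of the occupancy measure has no limit.
\end{enumerate}
\end{theorem}

Condition B4 holds, for example, when the rates are polynomials of a fixed degree at least two and their coefficients have a joint density. The density may be as concentrated as we like.

The proof has three parts. Sections~\ref{sec:agent}--\ref{sec:near} study a deterministic least-action problem. Sections~\ref{sec:ld} and~\ref{sec:ss} show that its quenched version gives $\log\pi_M(a)$ up to $O(M^{0.47})$. Sections~\ref{sec:sample} and~\ref{sec:sep} expand the least action in $\nu_M-\nu$ and show that different equilibria respond differently to the sample.

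Below, $c$ and $C$ are positive constants that do not depend on $M$, $\mu$, $\theta$ or the path under study. A chain whose rates all lie between two positive constants contracts zero-sum vectors, and the oscillation of functions, exponentially fast. We call this property \emph{mixing}.

\subsection{A Single Agent}\label{sec:agent}

\begin{lemma}\label{lem:agent}
If $\sup_t\int_t^{t+1}|p|\le\bar p$, then $|u_{ik}|\le2\bar p+C$. Let $(\tilde x,\tilde p)$ be a second such pair, let $\tilde\theta$ be a second type, and put $\delta q(t)=|q(x(t);\theta)-q(\tilde x(t);\tilde\theta)|$. Then, with constants that also depend on $\bar p$,
\[
\big|w^{x,p}_\theta(0)-w^{\tilde x,\tilde p}_{\tilde\theta}(0)\big|+|u(0)-\tilde u(0)|
\le C\int_\R e^{-c|t|}\Big(\delta q(t)+\Big|\int_0^t(p-\tilde p)\Big|\Big)dt .
\]
\end{lemma}

\begin{proof}
The tilt on $[t,t+1]$ lies between $e^{-\bar p}$ and $e^{\bar p}$, and all transition probabilities over this interval are at least $c$. This gives the first claim, so the tilted chains are mixing. By \eqref{eq:hjb} and the mean value theorem, $z=v-\tilde v$ solves $\dot z+\hat Qz+p-\tilde p=O(\delta q)$ for a mixing generator $\hat Q(t)$. Apply Duhamel's formula and integrate the term $p-\tilde p$ by parts:
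\[
|u(t)-\tilde u(t)|\le C\int_t^\infty e^{-c(s-t)}\Big(\delta q(s)+\Big|\int_t^s(p-\tilde p)\Big|\Big)ds .
\]
By the forward equations, the two distributions at time $0$ differ by at most $C\int_{-\infty}^0e^{ct}(\delta q+|u-\tilde u|)\,dt$. Combining the two bounds proves the lemma.
\end{proof}

Give $\Theta$ the pseudometric $\|q(\cdot;\theta)-q(\cdot;\tilde\theta)\|_{C^1}$. Let $d_1(\mu,\mu')$ be the supremum of $|\mu f-\mu'f|$ over $1$-Lipschitz functions $f$. By B1 the pseudometric is totally bounded. So for each $\delta_0>0$, Hoeffding's inequality shows that $\nu_M$ lies in
\[
\cN=\{\mu:d_1(\mu,\nu)\le\delta_0\}
\]
with probability at least $1-Ce^{-cM}$. We first fix $\rho$ small, with $|x^a-x^b|\ge6\rho$ for $a\ne b$, and then fix $\delta_0\le\rho$ small. All type distributions below belong to $\cN$.

The derivative of $x-\nu\bar w(x)$ at $x^a$ is $I-\hat K^a(0)$. By B3 and the inverse function theorem, each $\mu$ has a unique equilibrium $x^a_\mu$ with $|x^a_\mu-x^a|<\rho/4$, and
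\begin{equation}\label{eq:equil}
|x^a_\mu-x^a_{\mu'}|\le C\,\big|(\mu-\mu')\bar w(x^a_{\mu'})\big| .
\end{equation}
Put $w^a_\mu=\bar w(x^a_\mu)$. The response kernel of $\mu$ at $x^a_\mu$ is within $C\rho$ of $K^a$ in $L^1$, with $C$ independent of $\rho$. Since $\hat K^a$ vanishes at infinity, B3 and Plancherel's theorem give
\begin{equation}\label{eq:planch}
\|y\|_{L^2(\R)}\le C\,\|y-K^a*y\|_{L^2(\R)} .
\end{equation}

\subsection{The Action}

A \emph{profile} is a measurable map $w:\Theta\to\Delta$. We use the norm $\|w\|^2=\mu|w|^2$. A \emph{path} $\gamma$ consists of profiles $w(t)$ and fluxes $j_{\theta,ik}(t)\ge0$ with $\dot w_{\theta,i}=\sum_k(j_{\theta,ki}-j_{\theta,ik})$. Its occupancy is $x=\mu w$, and its natural flux is $h_{\theta,ik}=w_{\theta,i}\,q_{ik}(x;\theta)$. Its action is
\[
A(\gamma)=\int\mu\sum_{i\ne k}\ell(j_{ik},h_{ik})\,dt,\qquad \ell(j,h)=j\log\frac jh-j+h .
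\]
Resting at $w^a_\mu$, with $j=h$, costs nothing. Let $V(w,w')$ be the infimum of $A$ over paths of finite duration from $w$ to $w'$, and let $V_{ab}(\mu)=V(w^a_\mu,w^b_\mu)$. Let $U_a(\mu)$ be the least total cost of a tree rooted at $a$, when the edge $(b,b')$ costs $V_{bb'}(\mu)$.

\begin{lemma}[Gluing]\label{lem:glue}
For every profile $w$, there are paths of unit duration from $w$ to $w^a_\mu$ and from $w^a_\mu$ to $w$, along the segment joining them, with action at most $C_0\|w-w^a_\mu\|^2$. In particular, $V(w,w^a_\mu)\le\bar V:=2C_0$.
\end{lemma}

\begin{proof}
Move along the segment at constant speed. Take $j_{ik}=h_{ik}+\frac1n(\sigma_k-\sigma_i)^+$, where $\sigma=\dot w-wQ(x)$. Then $|\sigma_\theta|\le C(|w_\theta-w^a_{\mu,\theta}|+\|w-w^a_\mu\|)$. If $|w_\theta-w^a_{\mu,\theta}|$ is below a small constant, then $h\ge c$ and the cost of type $\theta$ is at most $C\sup_t|\sigma_\theta|^2$. Otherwise $h\ge cs$, where $s$ is the time separating the path from the endpoint $w$. The cost is then at most $C\int_0^1(1+|\log s|)\,ds\le C'|w_\theta-w^a_{\mu,\theta}|^2$.
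\end{proof}

Fix a pair $(x,p)$ and a type. For any one-agent path $(w,j)$, with $h_{ik}=w_iq_{ik}(x;\theta)$, equation \eqref{eq:hjb} gives
\begin{equation}\label{eq:verif}
\frac d{dt}(w\cdot v)=\sum_{i\ne k}\big[u_{ik}j_{ik}-h_{ik}(e^{u_{ik}}-1)\big]-p\cdot w .
\end{equation}
For the tilted chain we have $j=he^u$, and the bracket equals $\ell(j,h)$. Integrating over $\R$ gives
\begin{equation}\label{eq:cost}
\int_\R\sum_{i\ne k}\ell(j_{ik},h_{ik})\,dt=\phi_{x,p}(\theta)+\int_\R p\cdot(w^{x,p}_\theta-x)\,dt .
\end{equation}
So an instanton from $a$ to $b$ defines a path on $\R$ with action $\nu\phi_{x,p}$. By Lemma~\ref{lem:agent}, its profile tends to $w^a_\nu$ and $w^b_\nu$ at the two ends. Hence $\nu\phi_{x,p}\ge V_{ab}(\nu)$ by Lemma~\ref{lem:glue}. If the action is zero, then $p=\nu r^{x,p}=0$ and $\phi_{x,p}=0$.

Our large deviation upper bound will produce a truncated action. For $R\ge e$, let
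\[
\ell_R(j,h)=\sup_{u\le\log R}\big[uj-h(e^u-1)\big].
\]
This function is jointly convex. It equals $\ell$ for $j\le Rh$, and it equals $j\log R-(R-1)h<\ell$ otherwise. Treating $j\le eh$ and $j>eh$ separately shows that, for bounded $h$,
\begin{equation}\label{eq:jh}
|j-h|\le C\big(\sqrt{\ell_R}+\ell_R\big),\qquad\text{with $C$ independent of $R$.}
\end{equation}
Define $A_R$ and $V_R$ using $\ell_R$, and write $A_R=\int L(t)\,dt$. The \emph{multiplier} of a path is
\[
p(t)=\mu\sum_{i\ne k}\big(\min(j_{ik},Rh_{ik})-h_{ik}\big)\nabla\log q_{ik}(x(t);\cdot),
\]
extended by zero outside its time interval. For fixed $(w,j)$, the map $z\mapsto\mu\sum\ell_R(j_{ik},w_iq_{ik}(z;\cdot))$ has a gradient that is bounded by $CR$ and is $CR$-Lipschitz. This gradient equals $-p$ at $z=x$. By \eqref{eq:jh}, $|p|\le C(\sqrt L+L)$. So for paths with $A_R\le\bar V+1$, Lemma~\ref{lem:agent} gives $|u_{ik}|\le\bar u$ for the pair $(x,p)$, with $\bar u$ independent of $R$. \emph{We fix $R=e^{\bar u+1}$.}

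If $\tilde w$ solves $\dot{\tilde w}_\theta=\tilde w_\theta Q_\theta(x)$, where $x$ is the occupancy of the path, then for $s<t$
\begin{equation}\label{eq:forced}
\|w(t)-\tilde w(t)\|^2\le Ce^{-c(t-s)}\|w(s)-\tilde w(s)\|^2+C\int_s^te^{-c(t-\tau)}L(\tau)\,d\tau .
\end{equation}
Indeed, apply Duhamel's formula and \eqref{eq:jh} to each type. Use Cauchy--Schwarz for the term $\sqrt{\ell_R}$. The term $\ell_R$ need not be squared, because $|w_\theta-\tilde w_\theta|\le2$.

\begin{lemma}[Shortcut]\label{lem:short}
Suppose a path satisfies $|x-x^a|\le2\rho$ on $[t-S,t+S]$, where $S\ge1$. It can be modified inside this interval so that it passes through $w^a_\mu$, and so that the change in $A_R$ is at most
\[
Ce^{-cS}-c\int_{t-1}^{t+1}L-c\,\|w(t)-w^a_\mu\|^2 .
\]
\end{lemma}

\begin{proof}
Let $D(s)=\|w(s)-w^a_\mu\|^2$. First consider a path on $\R$ that stays in the $2\rho$-ball and rests at $w^a_\mu$ outside a bounded interval. Put $y=x-x^a_\mu$, $\tilde w=w^{x,0}$ and $Q=Q_\theta(x^a_\mu)$. Then
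\[
\tilde w_\theta(t)-w^a_{\mu,\theta}=\int_{-\infty}^t\tilde w_\theta(s)\big(Q_\theta(x(s))-Q\big)e^{(t-s)Q}\,ds .
\]
This is at most $C\int_{-\infty}^te^{-c(t-s)}|y(s)|\,ds\le C\rho$. Linearizing the integrand gives $\|\mu\tilde w-x^a_\mu-K^a*y\|_{L^2}\le C\rho\|y\|_{L^2}$, with $C$ independent of $\rho$. By \eqref{eq:forced}, $\int\|w-\tilde w\|^2dt\le CA_R$. For small $\rho$, \eqref{eq:planch} now gives $\|y\|_{L^2}^2\le CA_R$. Hence $\int D\le CA_R$.

Return to the given path and take $t=0$. Let $F(s)=\int_{-s}^sL$ and $G(s)=\int_{-s}^sD$. Gluing the piece on $[-s,s]$ to $w^a_\mu$ at both ends, we get $G\le C_1(F+G')$ from the previous paragraph. Now replace this piece by a path that goes to $w^a_\mu$, rests, and comes back. The change in $A_R$ is at most
\[
C_0G'-F\le-\frac F2-\frac G{4C_1}+\Big[\Big(C_0+\frac12\Big)G'-\frac G{4C_1}\Big].
\]
If the bracket exceeds $\eta$ on all of $[1,S]$, Gronwall's inequality gives $G(S)\ge c\eta(e^{c(S-1)}-1)$. But $G(S)\le4S$, and the bracket is bounded above. So the bracket is at most $Ce^{-cS}$ for some $s\in[1,S]$. Finally, $D(0)\le C(F(1)+G(1))$. This follows from \eqref{eq:forced}, with $\tilde w$ started from $w(s')$, by averaging over $s'\in[-1,0]$.
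\end{proof}

Call a time $t$ \emph{bad} if $\min_a|x(t)-x^a|\ge\rho/2$.

\begin{lemma}[Few excursions]\label{lem:bad}
(a) For each $\bar A$ there is $C(\bar A)$ such that the bad times of any path with $A_R\le\bar A$ can be covered by $C(\bar A)$ unit intervals.

(b) There is $\varepsilon_0>0$ such that if a path from $w^a_\mu$ to $w^b_\mu$ has a bad time and $A_R\le\varepsilon_0$, then $a>b$.
\end{lemma}

\begin{proof}
Extend $x$ to $\R$ by constants. We claim that there are $\delta$ and $C$ with the following property: on any interval where $|x-\nu w^{x,0}|\le\delta$, the bad times can be covered by $C$ unit intervals.

If not, there are functions $x_l$ and intervals $J_l$ with $|x_l-\nu w^{x_l,0}|\le1/l$ on $J_l$, such that $J_l$ contains $2l$ bad times at mutual distance at least one. The functions $\nu w^{x_l,0}$ are uniformly Lipschitz. Recenter the $x_l$ at times whose distance from $\partial J_l$ diverges. By Lemma~\ref{lem:agent}, a subsequence converges locally uniformly to a solution of the annealed model on $\R$.

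First center at the $l$-th of the separated bad times. The limit is nonconstant, so by B2 it runs from some $a_0$ to some $a_1<a_0$. It is within $\rho/4$ of $x^{a_1}$ after some time $s_1$. Next center at the first bad time of $x_l$ after $s_1$. This shift tends to infinity, and $x_l$ stays within $\rho/2$ of $x^{a_1}$ in between. So the new limit runs from $a_1$ to some $a_2<a_1$. Each step passes a bounded number of the separated bad times, so it can be repeated $N$ times. This is impossible, and the claim follows.

For a path starting at time $0$, \eqref{eq:forced} and Lemma~\ref{lem:agent} give
\[
|x(t)-\nu w^{x,0}(t)|\le Cd_1(\mu,\nu)+Ce^{-ct}+C\Big(\int_0^te^{-c(t-s)}L(s)\,ds\Big)^{1/2}.
\]
For small $\delta_0$, this is at most $\delta$ outside a number of unit intervals that depends only on $\bar A$. This proves (a).

If (b) fails for all choices of $\varepsilon_0$ and $\delta_0$, take counterexamples with fixed $a\le b$, with $A_R\to0$ and $d_1(\mu,\nu)\to0$. Extend them by rest on both sides. Then $\sup|x-\nu w^{x,0}|\to0$. Run the construction above from the first bad time until no bad time remains. It gives $a=a_0>a_1>\dots>a_k=b$ with $k\ge1$, a contradiction.
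\end{proof}

\subsection{Nearly Optimal Paths}\label{sec:near}

A pair $(x,p)$ is an \emph{$\varepsilon$-instanton for $\mu$ from $a$ to $b$} if the following holds. There is a nonempty set $B$ of at most $C_*$ times, and there are labels $a(t)$, constant on each component of $\R\setminus B$, with $a(-\infty)=a$ and $a(+\infty)=b$, such that for all $t$:
\begin{enumerate}[label=(I\arabic*)]
\item $|p(t)|\le C_*$, the variation of $x$ on $[t,t+1]$ is at most $C_*$, and $\int_t^{t+1}|p|\le C_*e^{-c_*\dist(t,B)}$;
\item $|x(t)-x^{a(t)}_\mu|\le C_*e^{-c_*\dist(t,B)}+\varepsilon$;
\item $|x(t)-\mu w^{x,p}(t)|+\int_t^{t+1}|p-\mu r^{x,p}|\le\varepsilon$.
\end{enumerate}
The constants $c_*$ and $C_*$ are fixed by the next proof.

\begin{lemma}\label{lem:near}
Let $w^0$ be a profile, $b$ a label and $0<\varepsilon<1/2$.

(a) There is a path from $w^0$, of duration at most $C\log(1/\varepsilon)$, that has jump rates $j_{ik}/w_i\in[c,C]$, ends within $\varepsilon$ of $w^b_\mu$ uniformly in $\theta$, and has $A\le V_R(w^0,w^b_\mu)+\varepsilon$. Consequently, $V_R(\cdot,w^b_\mu)=V(\cdot,w^b_\mu)$.

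(b) For each $a$, there is an $\varepsilon$-instanton for $\mu$ from $a$ to $b$ with $\mu\phi_{x,p}\le V_{ab}(\mu)+\varepsilon$.

(c) Every instanton from $a$ to $b\neq a$ with action $V_{ab}(\nu)$ is a $0$-instanton for $\nu$.
\end{lemma}

\begin{proof}
\emph{Step 1: a short path.} Let $\eta$ be a large fixed power of $\varepsilon$. Take a path from $w^0$ to $w^b_\mu$ with $A_R\le V_R+\eta/2$. By Lemma~\ref{lem:bad}(a), it consists of boundedly many unit intervals and boundedly many stays near one equilibrium. In each long stay, apply Lemma~\ref{lem:short} near both ends with $S=C\log(1/\eta)$, and delete the part between the two visits to the equilibrium. We obtain a path $\gamma$ with $A_R(\gamma)\le V_R+\eta$ and duration at most $C\log(1/\eta)$.

Let $B$ consist of the initial and final times of $\gamma$ and the endpoints of the intervals covering its bad times. Since $\gamma$ cannot be improved by more than $\eta$, Lemma~\ref{lem:short} gives
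\begin{equation}\label{eq:decay}
\int_{t-1}^{t+1}L+|x(t)-x^{a(t)}_\mu|^2\le C\big(\eta+e^{-c\dist(t,B)}\big).
\end{equation}
Because of the bound on the duration, $\eta$ can be dropped after decreasing $c$. Let $p$ be the multiplier of $\gamma$. If $w^0=w^a_\mu$ and we extend $\gamma$ by rest, then $(x,p)$ satisfies (I1) and (I2).

Append to $\gamma$ a rest of length $C\log(1/\eta)$. If $w^0=w^a_\mu$, also prepend one. Call the resulting time interval $[0,T]$.

\emph{Step 2: comparison with the tilted chain.} Let $u$ be the tilt associated with $(x,p)$. Let $\gamma'$ start from $w^0$ and use the rates $q_{ik}(x;\theta)e^{u_{ik}}$. Write $w'$ and $x'$ for its profile and occupancy. During the final rest $u=0$, so $\gamma'$ ends within $\eta$ of $w^b_\mu$. Let $A^z$ denote the truncated action with the argument of $q$ frozen to $z(t)$. Subtracting the identities \eqref{eq:verif} for $\gamma$ and $\gamma'$ gives
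\[
\Gamma:=\Big[A^x(\gamma)-\int p\cdot x\Big]-\Big[A^x(\gamma')-\int p\cdot x'\Big]
=\int\mu\sum_{i\ne k}\big[\ell_R(j,h)-uj+h(e^u-1)\big]dt ,
\]
where $j$ and $h$ belong to $\gamma$. The last bracket equals $\ell_{Re^{-u}}(j,he^u)$, and $Re^{-u}\ge e$.

For $s\in[0,1]$, let $\gamma_s=(1-s)\gamma+s\gamma'$, with occupancy $x_s$. Joint convexity and the gradient bounds give
\[
A_R(\gamma_s)\le(1-s)A^{x_s}(\gamma)+sA^{x_s}(\gamma')\le A_R(\gamma)-s\Gamma+Cs^2T .
\]
By Lemma~\ref{lem:glue}, $A_R(\gamma_s)\ge V_R-C\eta$. Taking $s=\sqrt\eta$ gives $\Gamma\le CT\sqrt\eta$. By \eqref{eq:jh}, $\int\mu|j-he^u|\,dt\le C\eta^{1/5}$. The forward equations then give $\sup_t\mu|w-w'|\le C\eta^{1/5}$.

\emph{Step 3: conclusions.} The rates of $\gamma'$ are bounded above and below, $e^u\le R$, and $\Gamma\ge0$. Therefore
\[
A(\gamma')\le A^x(\gamma')+CT\eta^{1/5}\le A_R(\gamma)+CT\eta^{1/5}.
\]
With Lemma~\ref{lem:glue}, this proves (a).

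Now let $w^0=w^a_\mu$. Because of the added rests and Lemma~\ref{lem:agent}, $w^{x,p}$ is within $C\eta$ of $w'$ on $[0,T]$. Outside $[0,T]$, it is within $C\eta$ of the resting profile, and $|u|\le C\eta$. Also $|\min(j,Rh)-he^u|\le|j-he^u|$. So Step 2 gives (I3). By Jensen's inequality and \eqref{eq:verif},
\[
\mu\phi_{x,p}\le\int p\cdot x-\mu\big[w^a_\mu\cdot v(0)\big]=A_R(\gamma)-\Gamma\le V_{ab}(\mu)+\eta .
\]
This proves (b).

For (c), truncate the instanton to $[-T,T]$ and glue its ends to the equilibria. The action of this path tends to $V_{ab}(\nu)$ as $T\to\infty$. Since $V=V_R$, we must have $j\le Rh$ almost everywhere. Hence $p$ is the multiplier of the instanton. Letting $T\to\infty$ gives \eqref{eq:decay} with $\eta=0$, and (I1) and (I2) follow.
\end{proof}

\subsection{Large Deviations with Error $o(\sqrt M)$}\label{sec:ld}

In this subsection and the next, the parameters are fixed, $\mu=\nu_M\in\cN$, and $M$ is large. A state $W$ of the CTMC is a profile for $\nu_M$. Let $\PP_W$ be the law of the chain started from $W$.

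\begin{lemma}\label{lem:ld}
Fix $\bar A$, and let $1\le T\le(\log M)^3$. Let $E$ be a set of trajectories on $[0,T]$ with $\PP_W(E)\ge e^{-\bar AM}$. Then there is a path $\gamma$ starting from $W$ with
\[
MA_R(\gamma)\le-\log\PP_W(E)+M^{0.47},
\]
whose occupancy is uniformly within $\rho/4$ of that of some trajectory in $E$.
\end{lemma}

\begin{proof}
Remove from $E$ the trajectories with more than $CMT$ jumps, and those with more than $M/\sqrt{\log M}$ jumps in some interval of length $2/M$. By Poisson tail bounds, this removes at most half of the probability. Condition on the remaining event. Put $\delta_1=M^{-6/13}$ and $\delta_2=M^{-1/13}$.

Let $\tau_0=0$, and let $\tau_l$ be the time of jump number $l\lceil\delta_1M\rceil$, or $T$ if there is no such jump. Let $Y$ record $X(\tau_l)$ and $\lfloor M^2\tau_l\rfloor$ for all $l\le CT/\delta_1$. Its entropy is at most $CT\delta_1^{-1}\log M$. Given $Y$, the last index $l$ with $\tau_l\le t$ is known for all $t$ outside a set $I_0$ of measure less than $1/M$. For such $t$, the value of $X(t)$ is known to within $C\delta_1$.

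We next make the agents nearly uncorrelated by revealing a few of them, as in \cite{RT12,JKR19}. Let $\sigma_m$ record the states of agent $m$ at those $\tau_l$ for which $l$ is a multiple of $\lceil\delta_2/\delta_1\rceil$. Its entropy is at most $CT/\delta_2$. Let $m_0,m_1,\dots$ be independent uniform indices, and let $\mathsf I$ denote mutual information. By the chain rule,
\[
\sum_{l<l_0}\E\,\mathsf I\big(\sigma_{m_0};\sigma_{m_{l+1}}\mid Y,\sigma_{m_1},\dots,\sigma_{m_l}\big)\le CT/\delta_2 .
\]
Take $l_0=\lceil T\delta_2^{-5}\rceil$. Then for some $l<l_0$ and some choice of indices, $Z=(Y,\sigma_{m_1},\dots,\sigma_{m_l})$ satisfies
\[
M^{-2}\sum_{m,m'}\mathsf I(\sigma_m;\sigma_{m'}\mid Z)\le C\delta_2^4 .
\]
The entropy of $Z$ is at most $CT^2M^{6/13}\log M$. By Markov's inequality, some value $z$ satisfies the same information bound, with a larger constant, and has probability at least $\exp(-CT^2M^{6/13}\log M)$. Let $\QQ$ be the law conditioned further on $Z=z$. Its relative entropy satisfies
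\begin{equation}\label{eq:ent}
H(\QQ\mid\PP_W)\le-\log\PP_W(E)+CT^2M^{6/13}\log M .
\end{equation}

Let $N_{m,ik}$ count the jumps of agent $m$ from $i$ to $k$. Define $\gamma$ by $w_m(t)=\E_\QQ W_m(t)$ and $j_{m,ik}\,dt=\E_\QQ\,dN_{m,ik}$. Under $\QQ$, we have $|X(t)-x(t)|\le C\delta_1$ for $t\notin I_0$. By the restriction on short intervals, $|X(t)-x(t)|\le\rho/4$ for all $t$.

By Pinsker's inequality, every average $\frac1M\sum_mg_m(\sigma_m)$ with $|g_m|\le1$ has standard deviation at most $C\delta_2$ under $\QQ$. For $t\notin I_0$, at most $C\delta_2M$ agents have jumped since the last time recorded in the $\sigma_m$. So the same bound holds for $\frac1M\sum_mg_m(W_m(t))$. Choosing $g_m$ according to the signs of the covariances gives
\[
\frac1M\sum_m\big|\operatorname{Cov}_\QQ\big(W_{m,i}(t),X(t)\big)\big|\le C\delta_1\delta_2 .
\]
Taylor expansion of $q$ around $x(t)$ now gives
\begin{equation}\label{eq:decouple}
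\sum_m\int_0^T\big|\E_\QQ[W_{m,i}\,q_{ik}(X;\theta_m)]-h_{m,ik}\big|\,dt\le CTM\delta_1\delta_2+C\le CTM^{6/13}.
\end{equation}

For bounded deterministic functions $u_{m,ik}(t)$, the variable
\[
\exp\sum_{m,i\ne k}\Big(\int u_{m,ik}\,dN_{m,ik}-\int W_{m,i}\,q_{ik}(X;\theta_m)(e^{u_{m,ik}}-1)\,dt\Big)
\]
has mean one under $\PP_W$. So the $\QQ$-mean of its exponent is at most $H(\QQ\mid\PP_W)$. If $u\le\log R$, then $|e^u-1|\le R$, and \eqref{eq:decouple} gives
\[
\sum_{m,i\ne k}\int\big[uj-h(e^u-1)\big]dt\le H(\QQ\mid\PP_W)+CTM^{6/13}.
\]
The supremum of the left side over such $u$ is $MA_R(\gamma)$. Since $6/13<0.47$, \eqref{eq:ent} completes the proof.
\end{proof}

\subsection{The Quenched Steady State}\label{sec:ss}

\begin{lemma}\label{lem:ss}
Uniformly over $\nu_M\in\cN$, we have $\sum_a\pi_M(a)\ge1-e^{-cM}$ and
\[
\log\pi_M(a)=-M\big(U_a(\nu_M)-\min_bU_b(\nu_M)\big)+O(M^{0.47}).
\]
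\end{lemma}

\begin{proof}
Write $\lesssim$ and $\approx$ for relations that hold up to a factor $\exp O(M^{0.47})$, and write $V_{ab}=V_{ab}(\nu_M)$. Give the block $[kT_M,(k+1)T_M]$ the label $\lambda_k=a$ if $|X-x^a|\le\rho$ throughout it. If there is no such $a$, the block is unlabelled. Adjacent labelled blocks have the same label. A path within $\rho/4$ of $X$ has a bad time in every unlabelled block. So by Lemmas~\ref{lem:ld} and~\ref{lem:bad}(a), with $\bar A=2\bar V+1$, there is a constant $k_0$ such that
\begin{equation}\label{eq:gap}
\PP(k_0\text{ given consecutive blocks are unlabelled})\le e^{-\bar AM}.
\end{equation}

\emph{Step 1: transition estimates.} Let
\[
z_a=\E\,e^{-MV(W(\infty),\,w^a_{\nu_M})},\qquad g_{ab}=z_ae^{-MV_{ab}}\ge e^{-\bar AM}.
\]
We claim that, for the stationary chain and $1\le k\le k_0$,
\begin{equation}\label{eq:trans}
\pi_M(a)\approx z_a,\qquad \PP(\lambda_0=a,\lambda_k=b)\lesssim g_{ab},\qquad \PP(\lambda_1=a,\lambda_3=b)\gtrsim g_{ab}.
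\end{equation}

For the upper bounds, condition on $W(0)=W$. Probabilities below $e^{-\bar AM}$ already satisfy them. Otherwise apply Lemma~\ref{lem:ld}, and then Lemma~\ref{lem:short} in blocks $0$ and $k$. The modified path visits $w^a_{\nu_M}$ and then $w^b_{\nu_M}$. By Lemma~\ref{lem:near}(a), $A_R(\gamma)\ge V(W,w^a_{\nu_M})+V_{ab}-Ce^{-cT_M}$. Averaging over $W$ gives the second relation. Using block $0$ alone gives $\pi_M(a)\lesssim z_a$.

For the lower bounds, let the agents be independent under a law $\QQ$, starting from $W$. In block $0$ they use the rates of Lemma~\ref{lem:near}(a), with $\varepsilon=M^{-2}$, to approach $w^a_{\nu_M}$. They then use the rates $q(x^a_{\nu_M};\theta_m)$ until block $2$ begins. Next they use the rates that the lemma provides from $w^a_{\nu_M}$ to $w^b_{\nu_M}$, and finally the rates $q(x^b_{\nu_M};\theta_m)$. The mean path has action $A\le V(W,w^a_{\nu_M})+V_{ab}+1/M$. By independence, the conditional mean and second moment of $X-x$ given $W_m$ are $O(1/M)$. Hence $H(\QQ\mid\PP_W)=MA+O(T_M)$. Let $E=\{\lambda_1=a,\lambda_3=b\}$. Hoeffding's inequality on a fixed time grid and Poisson tail bounds give $\QQ(E)\ge1-e^{-cM}$. The inequality
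\[
\QQ(E)\log\frac1{\PP_W(E)}\le H(\QQ\mid\PP_W)+\log2
\]
now gives the third relation. Taking $b=a$ gives $\pi_M(a)\gtrsim z_a$.

\emph{Step 2: unlabelled blocks are rare.} Let $f_{ab}$ be the probability that $\lambda_0=a$ and the next labelled block has label $b$. Stationarity gives $\sum_bf_{ab}=\sum_bf_{ba}$. Consider the event that $\lambda_0=a$, block $1$ is unlabelled, and the next label is some $b\ge a$. Its probability is at most $e^{-cM}$, by \eqref{eq:gap} and Lemmas~\ref{lem:ld}, \ref{lem:short} and~\ref{lem:bad}(b). In particular, $f_{ab}\le e^{-cM}$ for $a<b$. Since $\sum_{a,b}f_{ab}(b-a)=0$, the $f_{ab}$ with $a>b$ are exponentially small too. So the probability that a run of unlabelled blocks begins at a given block is exponentially small. With \eqref{eq:gap}, this proves the first claim.

\emph{Step 3: the tree formula.} For a proper nonempty set $J$ of labels, the flow $f$ out of $J$ equals the flow into $J$. By \eqref{eq:gap} and \eqref{eq:trans},
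\[
\max_{a\in J,\,b\notin J}g_{ab}\lesssim\sum_{a\in J,\,b\notin J}f_{ab}=\sum_{a\notin J,\,b\in J}f_{ab}\lesssim\max_{a\notin J,\,b\in J}g_{ab}.
\]
It follows that every edge $(a,b)$ lies on a directed cycle whose edges all have $g\gtrsim g_{ab}$. Otherwise the set $J$ of labels not reachable from $b$ by such edges would violate the inequality. Send flow $g_{ab}$ around this cycle and sum over all edges. This gives a balanced flow $g'$ with $g'\approx g$. So $(z_a)$ is an invariant measure for a chain on the labels with rates $g'_{ab}/z_a\approx e^{-MV_{ab}}$.

The Markov chain tree theorem \cite[Ch.~6]{FW12} says that $z_a$ is proportional to the sum, over trees rooted at $a$, of the product of the rates on the edges. Hence $z_a/z_b\approx e^{-M(U_a(\nu_M)-U_b(\nu_M))}$. Finally, $\sum_az_a\approx1$ by Steps 1 and 2.
\end{proof}

\begin{lemma}\label{lem:mse}
Uniformly over $\nu_M\in\cN$, we have $\E[\min_a|X(\infty)-x^a_{\nu_M}|^2\mid\nu_M]\le C/M$.
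\end{lemma}

\begin{proof}
Let $T=MT_M$, and let $\Omega_a$ be the event that the $M$ blocks in $[0,T]$ all have label $a$. By Lemma~\ref{lem:ss}, $\PP(\bigcup_a\Omega_a)\ge1-Me^{-cM}$. Fix $a$ and define $\|f\|_*^2=\E[1_{\Omega_a}\int_0^T|f|^2dt]$. Put
\[
y=(X-x^a_{\nu_M})1_{[0,T]},\qquad \bar w_m=\bar w_{\theta_m}(x^a_{\nu_M}),\qquad \xi_m=W_m-\bar w_m,\qquad Q_m=Q_{\theta_m}(x^a_{\nu_M}).
\]
Let $\mathcal M_m$ be the martingale part of $W_m$. For $t\le T$,
\[
\xi_m(t)=\xi_m(0)e^{tQ_m}+\int_0^t\Big(\bar w_mDQ_m[y]+\xi_mDQ_m[y]+O(|y|^2)\Big)e^{(t-s)Q_m}ds+\int_0^td\mathcal M_m(s)\,e^{(t-s)Q_m}.
\]
All vectors here have zero sum, so mixing applies. Let $\Lambda$ be the supremum of $\|\frac1M\sum_m\xi_m\cdot g_m\|_*$ over deterministic vectors with $|g_m|\le1$. Pair the formula with $g_m$ and average over $m$. The martingales are orthogonal, so the first and last terms contribute at most $C(1+\sqrt{T/M})\le C\sqrt{T_M}$. On $\Omega_a$ we have $|y|\le2\rho$, so by Minkowski's inequality the term $\xi_mDQ_m[y]$ contributes at most $C\rho\Lambda$. Thus
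\[
\Lambda\le C\|y\|_*+C\rho\Lambda+C\sqrt{T_M},\qquad
\|y-K^a*y\|_*\le C\rho\,(\Lambda+\|y\|_*)+C\sqrt{T_M},
\]
with $C$ independent of $\rho$. For $t>T$ we have $|K^a*y|\le Ce^{-c(t-T)}$. So for small $\rho$, \eqref{eq:planch} gives $\|y\|_*^2\le CT_M$. Sum over $a$, divide by $T$, and use stationarity.
\end{proof}

\subsection{Dependence on the Sample}\label{sec:sample}

Let $\cF$ consist of the coordinates of $\theta\mapsto w^{x,p}_\theta(0)$ and $\theta\mapsto r^{x,p}_\theta(0)$, over all pairs that satisfy (I1) for some set $B$ of at most $C_*$ times. These pairs include constant $x$ with $p=0$. They are closed under time shifts, and under $p\mapsto sp$ for $s\in[0,1]$. Let $\|\mu-\mu'\|_\cF=\sup_{f\in\cF}|\mu f-\mu'f|$. By Lemma~\ref{lem:agent}, this is at most $Cd_1(\mu,\mu')$. By \eqref{eq:equil},
\begin{equation}\label{eq:transfer}
\text{an $\varepsilon$-instanton for $\mu$ is an $(\varepsilon+C\|\mu-\mu'\|_\cF)$-instanton for $\mu'$.}
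\end{equation}
Differentiating $\phi_{x,sp}$ in $s$ gives
\begin{equation}\label{eq:phirep}
\phi_{x,p}(\theta)=-\int_0^1\int_\R p(t)\cdot\big(w^{x,sp}_\theta(t)-x(t)\big)\,dt\,ds .
\end{equation}
Under (I1) we have $\int|p|\le C$. So, up to a bounded additive constant, $\phi_{x,p}$ lies in a fixed multiple of the uniformly closed absolutely convex hull of $\cF$.

By Lemma~\ref{lem:agent}, a function in $\cF$ is determined within $C\delta$ by $\delta$-approximations of $x(0)$, and of $x$ and $\int_0^tp$ in $L^1(|t|\le C\log(1/\delta))$. Both functions have bounded variation on unit intervals. Approximating them by step functions shows that the uniform-norm $\delta$-entropy of $\cF$ is at most $C\delta^{-1}\log^3(1/\delta)$. A bounded class for which the square root of this entropy is integrable at zero is Donsker, and so is its closed absolutely convex hull \cite[Theorems 2.5.6, 2.10.2, 2.10.3]{VW96}. Hence $\mathbb G_M=\sqrt M(\nu_M-\nu)$ converges in law to $\mathbb G$, uniformly on $\cF$ and on all sums of boundedly many of these $\phi_{x,p}$. On these classes $\mathbb G_M$ is asymptotically equicontinuous, and $\mathbb G$ is continuous in $L^2(\nu)$.

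\begin{lemma}[Second-order error]\label{lem:transport}
If $(x,p)$ is an $\varepsilon$-instanton for $\mu$ from $a$ to $b$, with $0<\varepsilon<1/2$, then
\[
V_{ab}(\mu)\le\mu\phi_{x,p}+C\varepsilon^2\log(1/\varepsilon).
\]
Consequently, $|V_{ab}(\mu)-V_{ab}(\mu')|\le C\|\mu-\mu'\|_\cF$ on $\cN$.
\end{lemma}

\begin{proof}
Let $I=\{t:\dist(t,B)\le C\log(1/\varepsilon)\}$, with $C$ large. This is a union of at most $C_*$ intervals, and $\int_{I^c}|p|\le\varepsilon$. At each endpoint $t$ of $I$, Lemma~\ref{lem:agent} with (I1) and (I2) gives $\|w^{x,p}(t)-w^{a(t)}_\mu\|\le C\varepsilon$. Use the tilted chains on $I$, and glue to the equilibria at these endpoints at a cost of $C\varepsilon^2$. This gives a path from $w^a_\mu$ to $w^b_\mu$.

On $I$, its occupancy $x'=\mu w^{x,p}$ is within $\varepsilon$ of $x$. As a function of the argument of $q$, its cost density has gradient $-\mu r^{x,p}$ at $x$. By Taylor's theorem and \eqref{eq:cost}, its action on $I$ is at most
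\[
\mu\phi_{x,p}+\int_\R p\cdot(x'-x)\,dt-\int_I\mu r^{x,p}\cdot(x'-x)\,dt+C\varepsilon^2|I| .
\]
By (I3), the two integrals cancel up to $C\varepsilon^2|I|$. The last claim follows from Lemma~\ref{lem:near}(b), \eqref{eq:transfer} and \eqref{eq:phirep}.
\end{proof}

A \emph{chain} from $a$ to $b$ is a finite sequence of instantons leading from $a$ to $b$, each starting at the label where the previous one ends. Its total action is at least $V_{ab}(\nu)$. For $a\ne b$, let $\Phi_{ab}$ be the set of sums $\sum\phi_{x,p}$ over chains with total action equal to $V_{ab}(\nu)$. Loops in such a chain have zero action and contribute nothing. So by Lemma~\ref{lem:near}(c), we may take the chain to consist of at most $N$ $0$-instantons.

\begin{lemma}[Compactness]\label{lem:compact}
The set $\Phi_{ab}$ is nonempty and compact in the uniform norm. For every $\delta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-instanton for $\nu$ from $a$ to $b$ with $\nu\phi_{x,p}\le V_{ab}(\nu)+\varepsilon$ has $\phi_{x,p}$ within $\delta$ of $\Phi_{ab}$.
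\end{lemma}

\begin{proof}
Let $(x_l,p_l)$ be $\varepsilon_l$-instantons for $\nu$ from $a$ to $b$, with $\varepsilon_l\to0$. Along a subsequence, the sets $B_l$ split into a fixed number of clusters of bounded diameter whose mutual distances diverge, and the labels between clusters do not depend on $l$.

Center at one cluster. By (I3), $x_l$ is within $\varepsilon_l$ of a uniformly Lipschitz function. So along a further subsequence, $x_l$ converges locally uniformly and $p_l$ converges weakly-$*$. By Lemma~\ref{lem:agent}, $w^{x_l,sp_l}$ and $r^{x_l,p_l}$ converge locally uniformly in $t$, and uniformly in $\theta$ and $s\in[0,1]$. By (I1)--(I3), the limit is an instanton. The limits at successive clusters form a chain from $a$ to $b$.

By (I1), times at distance more than $S$ from $B_l$ contribute at most $Ce^{-cS}$ to \eqref{eq:phirep}. Near each cluster the integral converges uniformly in $\theta$, because the functions $w_\theta^{x,sp}$ are uniformly Lipschitz in $t$. So $\phi_{x_l,p_l}$ converges uniformly to the sum over the chain. This proves the last claim. Nonemptiness follows from Lemma~\ref{lem:near}(b). Compactness follows by applying the same argument to the members of a sequence of optimal chains.
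\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
The last assertion is contained in Lemmas~\ref{lem:ss} and~\ref{lem:mse}. For the rest, work on the event $\nu_M\in\cN$, and note that $\|\nu_M-\nu\|_\cF=O_P(M^{-1/2})$. Apply \eqref{eq:transfer} and Lemma~\ref{lem:transport} to each member of an optimal chain. Uniformly in $\phi\in\Phi_{ab}$,
\begin{equation}\label{eq:upper}
V_{ab}(\nu_M)\le\nu_M\phi+o_P(M^{-1/2})=V_{ab}(\nu)+(\nu_M-\nu)\phi+o_P(M^{-1/2}).
\end{equation}
Conversely, Lemma~\ref{lem:near}(b) gives a $(1/M)$-instanton for $\nu_M$ whose function $\phi_M$ satisfies $\nu_M\phi_M\le V_{ab}(\nu_M)+1/M$. By \eqref{eq:transfer} and Lemma~\ref{lem:transport}, $V_{ab}(\nu)\le\nu\phi_M+o_P(M^{-1/2})$. Hence
\[
V_{ab}(\nu_M)\ge V_{ab}(\nu)+(\nu_M-\nu)\phi_M-o_P(M^{-1/2}).
\]
By \eqref{eq:upper}, $\nu\phi_M\le V_{ab}(\nu)+o_P(1)$. So by Lemma~\ref{lem:compact}, the distance from $\phi_M$ to $\Phi_{ab}$ tends to zero in probability. Asymptotic equicontinuity now gives
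\begin{equation}\label{eq:edge}
MV_{ab}(\nu_M)=\min_{\phi\in\Phi_{ab}}\sum_{m=1}^M\phi(\theta_m)+o_P(\sqrt M).
\end{equation}

Every tree of instantons rooted at $a$ has action at least $U_a(\nu)$. Now take a tree that attains $U_a(\nu)$, and place an optimal chain on each edge. The instantons used connect every label to $a$, so some of them form a tree rooted at $a$. That tree has action at least $U_a(\nu)$, so the remaining instantons have zero action and $\phi=0$. Hence $U_a=U_a(\nu)$. Moreover, $\Phi_a$ is the union, over trees attaining $U_a(\nu)$, of the sums of the sets $\Phi_{bb'}$ over their edges. So it is nonempty and compact. With probability tending to one, only these trees can attain $U_a(\nu_M)$. Thus \eqref{eq:edge} gives $MU_a(\nu_M)=S^a_M+o_P(\sqrt M)$, and Lemma~\ref{lem:ss} gives \eqref{eq:main}.
\end{proof}

\subsection{Separating the Equilibria}\label{sec:sep}

It remains to show that the sample breaks every tie. A tree rooted at $a$ has no instanton leaving $a$, while every other tree has one. We continue $\phi$ analytically in $\theta$ to an agent that detects this instanton.

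\begin{lemma}\label{lem:sep}
Assume B4 and let $a\in\cA$. Then $\Phi_a$ is disjoint from the closed convex hull of $\bigcup_{b\ne a}\Phi_b$ in $L^2(\nu)$.
\end{lemma}

\begin{proof}
\emph{Step 1: leaving $a$ has positive cost.} Suppose $V_{ab}(\nu)=0$ for some $b\ne a$. By Lemma~\ref{lem:bad}(b), $a>b$, and hence $V_{ba}(\nu)>0$. In an optimal tree rooted at $a$, the route from $b$ to $a$ therefore has a first edge $(b',b'')$ of positive cost, and $V_{ab'}(\nu)=0$. Replacing this edge by $(a,b')$ gives a cheaper tree rooted at $b'$. This contradicts $a\in\cA$.

\emph{Step 2: a Laplace transform.} Let $(x,p)$ be an instanton of least action from $a$ to some $b\ne a$. By (I2), $F(t)=\int_{-\infty}^t|x-x^a|^2$ is finite. We claim that $F$ is strictly increasing.

Substituting $x=\nu w$ and $p=\nu r$ into \eqref{eq:hjb} and the forward equation gives a locally Lipschitz ODE for $(w,v)$ in $L^\infty(\nu)$. Replacing the argument of $q$ and $\nabla q$ by $x^a$ gives a second ODE, which is analytic. Suppose that $x=x^a$ on a maximal interval of positive length. Its right endpoint $t_1$ is finite because $b\ne a$. The solution of the second ODE through $(w,v)(t_1)$ is analytic in $t$, and it satisfies $\nu w=x^a$ to the left of $t_1$. So it satisfies $\nu w=x^a$ to the right of $t_1$ too, and it solves the first ODE there. By uniqueness, $x=x^a$ beyond $t_1$. This contradiction proves the claim.

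For $i<n$ and $\zeta>0$, put
\[
P_i(t)=\int_{-\infty}^t(p_i-p_n),\qquad J_{i,\zeta}=\int_\R e^{-\zeta F(t)}\,d\big(e^{P_i(t)}\big).
\]
Suppose that $J_{i,\zeta}=0$ for all $i$ and all rational $\zeta$. By uniqueness of Laplace transforms, $p_1=\dots=p_n$. Then $\phi_{x,p}=0$, contrary to Step 1. So $J_{i,\zeta}\ne0$ for some $i$ and some rational $\zeta$.

\emph{Step 3: analytic continuation.} Let $\Theta^+\supset\Theta$ be the open convex set of $\theta\in\R^d$ whose rates are positive on $\Delta$. Formula \eqref{eq:phi} defines $\phi_{x,p}$ on $\Theta^+$, and $|\phi_{x,p}|\le2\int|p|$ there. For complex $\theta$ near a point of $\Theta^+$, the propagators of $Q_\theta(x(t))$ still preserve sums and still contract zero-sum vectors exponentially. So they, and their limits from time $-\infty$, are holomorphic and uniformly bounded. Expand $\E^x_\theta\exp\int p\cdot W$ in time-ordered integrals. The $k$-th term is holomorphic and at most $C(C\int|p|)^k/k!$. Hence all functions in $\bigcup_b\Phi_b$ are holomorphic and uniformly bounded in a common complex neighborhood of each point of $\Theta^+$.

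An analytic function on $\Theta^+$ that vanishes $\nu$-almost everywhere vanishes identically, since $\nu$ has a density. With Montel's theorem, this shows that on $\bigcup_b\Phi_b$ the extension depends continuously on the element of $L^2(\nu)$. If the lemma fails, some $\phi\in\Phi_a$ is the barycenter of a probability measure $\mathsf m$ on the compact set $\bigcup_{b\ne a}\Phi_b$. By analyticity,
\begin{equation}\label{eq:bary}
\phi(\theta)=\int\phi'(\theta)\,\mathsf m(d\phi')\qquad\text{for all }\theta\in\Theta^+ .
\end{equation}

\emph{Step 4: a probe agent.} Fix $i<n$, $\zeta>0$ and $s\in(0,1)$. By B4, for each $\varepsilon>0$ the set $\Theta^+$ contains a type with
\[
q_{in}=\zeta|x-x^a|^2+\varepsilon(1-s),\qquad q_{ni}=\varepsilon s,\qquad q_{kn}=1\quad(k\ne i,n),
\]
and all other rates equal to $\varepsilon^2$. Let $\varepsilon\to0$.

Along an instanton that starts at a label other than $a$, the rates into $n$ are bounded below in the far past. So in the limit, the probe stays in state $n$ on every bounded time interval. Along an instanton that starts at $a$, the law of the probe at time $t$ is within $C\zeta F(t)$ of its stationary law at $x^a$. That stationary law tends to $se_i+(1-s)e_n$. So in the limit, the probe starts in $i$ with probability $s$ and in $n$ otherwise. It jumps from $i$ to $n$ at rate $\zeta F'(t)$ and makes no other jumps.

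Since $p$ is integrable, $\phi_{x,p}$ evaluated at the probe tends to $\int p\cdot(x-e_n)$ in the first case, and to
\[
\int p\cdot(x-e_n)\,dt-\log\big(1+sJ_{i,\zeta}\big)
\]
in the second. So the limit of $\phi$ does not depend on $s$. The limit of each $\phi'$ is convex in $s$, and by Step 2 it is strictly convex for some $i$ and some rational $\zeta$. One such pair $(i,\zeta)$ works for a set of positive $\mathsf m$-measure. For this pair, bounded convergence in \eqref{eq:bary} equates a constant with a strictly convex function of $s$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Suppose $\cA=\{a\}$. By Lemmas~\ref{lem:transport} and~\ref{lem:ss}, $\pi_M(a)\ge1-e^{-cM}$ whenever $d_1(\nu_M,\nu)$ is below a fixed constant. This fails with exponentially small probability. Lemma~\ref{lem:mse} then bounds the error with respect to $x^a_{\nu_M}$. By \eqref{eq:equil}, $|x^a_{\nu_M}-x^a|\le C|(\nu_M-\nu)\bar w(x^a)|$, and this has second moment $O(1/M)$.

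Now assume B4. The variables $(S^a_M-MU_a)/\sqrt M$ converge jointly in law to $(G_a)$. The functions in $\bigcup_{a\in\cA}\Phi_a$ have a common mean. So the difference of two that are distinct in $L^2(\nu)$ has positive variance. A continuous Gaussian process on a compact metric space, all of whose increments have positive variance, almost surely has a unique minimizer \cite[Lemma 2.6]{KP90}. By Lemma~\ref{lem:sep}, the sets $\Phi_a$, $a\in\cA$, are disjoint. So $\min_{a\in\cA}G_a$ is almost surely attained by exactly one label. This gives the limit in (ii). With \eqref{eq:main}, it also shows that $\pi_M(b)\le e^{-M^{1/3}}$ for all $b\ne a_M$, with probability tending to one. The last assertion of Theorem~\ref{thm:weights} then gives (i).

For positivity in (ii), fix $\phi\in\Phi_a$. By Lemma~\ref{lem:sep} and the Hahn--Banach theorem, there are $\psi\in L^2(\nu)$ and $\delta>0$ with $\nu(\psi\phi)+\delta\le\nu(\psi\phi')$ for all $\phi'\in\bigcup_{b\in\cA\setminus\{a\}}\Phi_b$. Since the means agree, we may take $\nu\psi=0$. For large $s$, the shifted process $f\mapsto\mathbb Gf+s\,\nu(\psi f)$ selects $a$ with positive probability. By the Cameron--Martin theorem, its law is equivalent to that of $\mathbb G$. So $\mathbb G$ also selects $a$ with positive probability.

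For (iii), let $E_M$ be the event $\{\E[|X_{\nu_M}(\infty)-x^a|^2\mid\nu_M]\le M^{-1/2}\}$. By (i), (ii) and \eqref{eq:equil}, $\liminf_M\PP(E_M)>0$. So the event that $E_M$ occurs infinitely often has positive probability. It is invariant under finite permutations of $(\theta_m)$. By the Hewitt--Savage law, it has probability one.
\end{proof}

\section{Application: A Heterogeneous SIS Model with Group Infection}

We add to the SIS model of \cite{Yin26a} infection by pairs of infected agents, as in \cite{IPBL19}. Let $x$ now denote the infected fraction. An agent with parameter $\theta=(\alpha,\beta,\chi,\delta)$ recovers at rate $\delta$ and is infected at rate
\[
\lambda_\theta(x)=\alpha+\beta x+\chi x^2 .
\]
Let $\nu$ be supported in a compact subset of $(0,\infty)^4$, so that B1 holds. If $\nu$ has a density, then B4 holds, with the infected state as state $n$. In that case the chain is almost surely not reversible for $M\ge2$. Indeed, Kolmogorov's criterion would require $\lambda_{\theta_1}(0)\lambda_{\theta_2}(1/M)=\lambda_{\theta_2}(0)\lambda_{\theta_1}(1/M)$.

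\subsection{Mean-Field Models and Mean-Field Equilibria}
Let $w_\theta$ be the infection probability of type $\theta$. The annealed model is
\[
\dot w_\theta=(\lambda_\theta(x)+\delta)\big(\bar w_\theta(x)-w_\theta\big),\qquad
\bar w_\theta(x)=\frac{\lambda_\theta(x)}{\lambda_\theta(x)+\delta},\qquad x=\nu w .
\]
Its equilibria are the fixed points of $F_\nu(x)=\nu\bar w(x)$.

\subsection{Verifying the assumptions of Theorems~\ref{thm:weights} and~\ref{thm:select}}

\begin{lemma}[B2 and B3]\label{lem:sis}
If $F_\nu'\ne1$ at every fixed point of $F_\nu$, then B2 and B3 hold.
\end{lemma}

\begin{proof}
The fixed points are isolated, so there are finitely many. At a fixed point $x^a$,
\[
\hat K^a(\omega)=\int\frac{(1-\bar w_\theta(x^a))\,\lambda_\theta'(x^a)}{\lambda_\theta(x^a)+\delta+\mathrm i\omega}\,\nu(d\theta).
\]
This equals $F_\nu'(x^a)$ at $\omega=0$, and it is not real for $\omega\ne0$. So B3 holds.

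For B2, we use a Lyapunov function of Cohen--Grossberg type \cite{CG83}. The derivative of $\bar w_\theta$ lies between two positive constants. Extend $\bar w_\theta$ affinely to $\R$, and let $\psi_\theta$ be its inverse. Put
\[
\mathcal L(w)=\int\!\!\int_0^{w_\theta}\psi_\theta(s)\,ds\,\nu(d\theta)-\frac{x^2}2 .
\]
Along a solution,
\[
\dot{\mathcal L}=\int\big(\psi_\theta(w_\theta)-x\big)\dot w_\theta\,\nu(d\theta)\le-c\,\|w-\bar w(x)\|^2 .
\]
For a solution on $\R$, the function $\|w-\bar w(x)\|^2$ is therefore integrable. It is also Lipschitz in $t$, so it tends to zero at $\pm\infty$. Thus $x-F_\nu(x)\to0$, and the solution converges to an equilibrium at each end. Unless the solution is constant, $\mathcal L$ is strictly smaller at the final equilibrium. Numbering the equilibria in increasing order of $\mathcal L$ gives B2.
\end{proof}

So whenever $\nu$ has a density and the fixed points are simple, one quenched equilibrium approximates the steady state with error $O(1/M)$, with probability tending to one. The next lemma shows that this equilibrium can be either deterministic or random in the limit.

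\begin{lemma}[Both cases occur]
There are uniform distributions $\nu$ on arbitrarily small cubes that satisfy B1--B4, have three equilibria, and have $|\cA|=1$. There are also such distributions with $|\cA|\ge2$.
\end{lemma}

\begin{proof}
First consider homogeneous agents with $\theta(s)=(\alpha_0,\alpha_0,s,1)$, where $s\in[9/2,10]$. For $\alpha_0=0$, the drift $(1-x)sx^2-x$ has three simple roots $0<x_-<x_+$. So for small $\alpha_0>0$, there are exactly three equilibria for every $s$, all simple. The infected count is a birth--death chain. Its stationary probabilities are proportional to
\[
\exp\Big(M\int_0^x\log\frac{(1-y)\lambda_{\theta(s)}(y)}y\,dy+o(M)\Big).
\]
The integral is maximal at the lowest or the highest equilibrium. As $\alpha_0\to0$, its value at the highest minus its value at the lowest tends to
\[
\int_0^{x_+}\log\big(sy(1-y)\big)\,dy=-\log(1-x_+)-2x_+ .
\]
For $s=9/2$ we have $x_+=2/3$, and this is negative. For $s=10$ we have $x_+=(1+\sqrt{0.6})/2$, and it is positive. Fix a small $\alpha_0$. By Theorem~\ref{thm:weights}, $\cA$ consists of the lowest equilibrium alone at $s=9/2$, and of the highest alone at $s=10$.

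Now let $\nu_s$ be uniform on a small cube centered at $\theta(s)$. The three simple equilibria persist for all $s$, so B1--B4 hold by Lemma~\ref{lem:sis}. By Lemma~\ref{lem:transport}, the tree costs are continuous in $d_1$. So the unique minimizers at the two endpoints persist, and the costs are continuous in $s$. The minimizer changes along the interval, so it is not unique for some $s$.
\end{proof}

At a tie, Theorem~\ref{thm:select}(iii) applies. As agents join the population one by one, the steady-state infection level keeps returning to each of the tied equilibria.

\section{Conclusion}
For heterogeneous systems with smooth positive single-agent rates and a hyperbolic, gradient-like annealed model, we found the logarithmic stationary weights of the equilibria up to $o_P(\sqrt M)$. Neither global stability nor reversibility was needed. Under the non-degeneracy condition B4, the steady state concentrates on one equilibrium with probability tending to one, and at a tie the sample decides which. The proofs do not cover vanishing rates or simultaneous jumps of several agents, both of which \cite{Yin26a} allows in the globally stable case. They also do not cover periodic or chaotic attractors.

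\end{document}
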